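\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{Robust Time-Varying Barrier Functions from Randomized Policies: A Sharp Risk Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we construct exact, robust barrier functions for nonlinear, time-varying, discrete-time systems from a randomized policy that is only safe with high probability. Suppose that, from every safe state and under worst-case disturbances, the policy violates each individual constraint $N$ steps ahead with probability at most $p$, and that the same bound holds during the first $N$ steps. Suppose also that each constraint shares random inputs with at most $\Delta\ge3$ others, in a known pattern. We prove that if $p\le(\Delta-1)^{\Delta-1}/\Delta^\Delta$, then a safety filter with $N$ steps of preview satisfies all constraints at all times, with certainty. No terminal set, convexity or smoothness is needed, and the threshold does not depend on the state dimension or the number of constraints. Neither the threshold nor the preview can be improved in general. When $p$ is below the threshold by a constant factor, the filter can be event-triggered so that it overrides the randomized policy at a rate proportional to $p$, and on lattice networks it can be computed locally. The results are applied to a vehicle fleet and to a group of buildings.
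\end{abstract}

\section{Introduction}

Barrier functions and predictive safety filters allow an arbitrary controller, including a learned one, to be used on a constrained system \cite{Ames2017,Wabersich2023}. Their guarantees hold for all time because each prediction ends in a set that is known to be invariant. The robust filter of Shaw Cortez, Drgo\v{n}a, Vrabie and Halappanavar \cite{Source} carries this idea to time-varying systems and constraints, and calls its optimizer only when a rollout of the nominal controller fails a safety check.

The hard part is to obtain the invariant set. In \cite{Source} a terminal barrier function is assumed, and a general way to design one for time-varying systems is left as an open problem. Other work also starts from invariance or from special structure. The filter in \cite{Sun2026} uses an invariant terminal ball. The synthesis in \cite{Wiltz2025} handles constraints that shift in time, given a subset of a control invariant set. In \cite{Knoedler2024}, barrier functions are built from policy rollouts, and a finite horizon is justified when the policy reaches an invariant set. The preview bounds in \cite{Liu2023} concern linear time-invariant systems with convex constraints.

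Probabilistic guarantees are much easier to obtain. Stochastic barrier functions bound the probability of a violation \cite{Prajna2007,Cosner2023,Mestres2025}, and scenario methods estimate it from simulations \cite{Akella2022}. A small risk per constraint and per step, however, accumulates with the size of the system and with time. Covering the state space with samples gives hard guarantees, but at a cost exponential in the dimension \cite{Liu2026}. What is missing is a way to turn separate, finite-horizon risk bounds into one hard guarantee for all time.

In this work, we show that this can be done whenever the risks lie below an explicit threshold. The randomness belongs to a backup policy, so the filter is free to overrule it. The disturbances are treated in the worst case. The contributions are:
(1) a robust time-varying barrier function, built from one risk certificate per constraint, that needs $N$ steps of preview and no terminal set (Theorem~\ref{thm:main});
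(2) a closed form for one constraint per step, and proofs that the thresholds and the preview are optimal (Theorem~\ref{thm:closed}, Proposition~\ref{prop:sharp});
(3) event-triggered and local implementations when the threshold holds with slack (Theorems~\ref{thm:event} and~\ref{thm:local}); and
(4) for Lipschitz models, sampling procedures whose sample sizes do not depend on the state dimension (Section~\ref{sec:sampling}).

The threshold is that of the Lov\'asz local lemma \cite{EL1975} in the sharp form due to Shearer \cite{Shearer1985,SS2005}. That lemma shows that rare, sparsely dependent events can all be avoided. A filter must in addition commit its inputs in time order, against an adversary, without knowing later constraints. The resampling algorithm of \cite{MT2010} revisits earlier variables and is therefore not causal. The staged method of \cite{FG2017} needs roughly $p(e\Delta)^N<1$ for $N$ stages. The one-sided local lemma of \cite{Pegden2011} gives winning strategies in certain sequence games. Closest to our argument is the observation of Harvey, Srivastava and Vondr\'ak \cite{HSV2018} that, in a finite and fully known instance, variables can be rounded one at a time while Shearer's polynomial stays positive. We use this step, and extend it to feedback systems with adversarial disturbances and infinitely many constraints revealed online. Our closed form is related to the weight functions of \cite{ES1973,Miller2012}.

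The rest of the paper is organized as follows. Section~\ref{sec:background} gives the preliminaries and the problem. Section~\ref{sec:filter} presents the barrier function, the filter and their analysis. Section~\ref{sec:ext} treats implementation, and Section~\ref{sec:examples} contains two worked examples.

\section{Background}\label{sec:background}

\subsection{Notation and Preliminaries}

We write $[t]_+=\max\{t,0\}$, and inequalities between vectors are componentwise. For an integer $m\ge2$, let
\begin{equation*}
p_*(m):=\max_{\alpha\in[0,1]}\alpha(1-\alpha)^{m-1}=\frac{(m-1)^{m-1}}{m^m}>\frac1{em}.
\end{equation*}

Let $G$ be a graph in which every vertex has finite degree, and let $\Gamma(a)$ consist of the vertex $a$ and its neighbors. A set of vertices is a \emph{clique} if every two of them are adjacent, and is \emph{independent} if no two are. For vertex weights $w\ge0$ and a finite vertex set $S$, define
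\begin{equation*}
Z_S(w):=\sum_{I\subset S\text{ independent}}\ \prod_{a\in I}(-w_a).
\end{equation*}
We call $w$ \emph{admissible on $S$} if $Z_T(w)>0$ for all $T\subset S$. In particular, $w_a<1$ for all $a\in S$. Let $\Psi_S(w):=Z_S(w)$ if $w$ is admissible on $S$, and $\Psi_S(w):=0$ otherwise. The vector $w^{-A}$ is $w$ with its entries on $A$ set to zero. Setting a weight to zero has the same effect as deleting the vertex.

The following facts are known \cite{Shearer1985,SS2005,HSV2018}. A proof is included in Appendix~\ref{app:facts}.

\begin{lem}\label{lem:facts}
Let $S$ be a finite vertex set.
\begin{enumerate}
\item If $w$ is admissible on $S$ and $0\le w'\le w$, then so is $w'$, and for every $A\subset S$,
\begin{equation*}
0<\frac{Z_S(w)}{Z_{S\setminus A}(w)}\le\frac{Z_S(w')}{Z_{S\setminus A}(w')}\le1.
\end{equation*}
\item For every clique $K\subset S$ and every $w\ge0$,
\begin{equation*}
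\Psi_S(w)=\Big[\Psi_S(w^{-K})-\sum_{a\in K}w_a\Psi_S(w^{-\Gamma(a)})\Big]_+.
\end{equation*}
\item The vector $w$ is admissible on $S$, with $Z_S(w)\ge(1-y_a)Z_{S\setminus\{a\}}(w)$ for all $a\in S$, in each of these cases:
\begin{enumerate}
\item $y_a\in[0,1)$ and $w_a\le y_a\prod_{a'\in\Gamma(a)\setminus\{a\}}(1-y_{a'})$ for all $a$;
\item all degrees are at most $\Delta$, where $\Delta\ge3$, all $w_a\le p_*(\Delta)$, and $y_a=\min\{1/2,\,27w_a/8\}$.
\end{enumerate}
\item If $w,w'>0$ are admissible on $S$, then so is $(w_a^{1-t}(w'_a)^t)_a$ for every $t\in[0,1]$.
\end{enumerate}
\end{lem}

\subsection{Problem Formulation}

We study the system
\begin{equation}\label{eq:system}
x_{k+1}=f(x_k,u_k,k)+d_k,\qquad x_k\in\R^n,\quad u_k\in\U,\quad d_k\in\D,
\end{equation}
where $\D\ne\emptyset$. The disturbance $d_k$ may depend on the whole past, including $u_k$. No regularity of $f$ is assumed.

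The constraints are indexed by a countable set $\A$. Constraint $a$ has a \emph{deadline} $k_a\ge1$ and requires $b_a(x_{k_a})\ge0$. Finitely many constraints share each deadline. A time-varying constraint $b_j(x,k)\ge0$ thus contributes one index $a=(j,k)$ for every $k$. The safe set is
\begin{equation*}
\X(k):=\{x\in\R^n: b_a(x)\ge0\text{ for all }a\text{ with }k_a=k\},\qquad k\ge1,
\end{equation*}
and $\X(0)$ is a given nonempty set of initial states. For a horizon $N\ge1$, constraint $a$ is \emph{announced} at time $s_a:=\max\{0,k_a-N\}$. It is \emph{active} at the times $k$ with $s_a\le k<k_a$.

We are also given a randomized backup policy $u_k=\pi(x_k,\xi_k,k)\in\U$, where $\xi_k=(\xi_{1,k},\dots,\xi_{M,k})$. The \emph{seeds} $\xi_{i,k}$ are independent and take finitely many values. Their laws may depend on $i$ and $k$. In a network, $\xi_{i,k}$ is the random number drawn by agent $i$.

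\begin{problem}\label{prob}
Given any nominal control law $u_{nom}$ with values in $\U$, construct a barrier function and a filter such that $x_k\in\X(k)$ for all $k$ and all disturbances. At time $k$, the filter may use the functions $b_a$ only for constraints that have been announced.
\end{problem}

\section{Robust Predictive Safety Filter}\label{sec:filter}

\subsection{Robust Barrier Functions}

We first describe what must be known about each constraint on its own.

\begin{definition}\label{def:cert}
A \emph{risk certificate} of level $p_a$ for constraint $a$ is a function $V_a:\R^n\times\{s_a,\dots,k_a\}\to[0,1]$ such that, with
\begin{equation*}
g_a(x,u,k):=\sup_{d\in\D}V_a\big(f(x,u,k)+d,\,k+1\big),
\end{equation*}
the following hold:
\begin{enumerate}
\item[(C1)] $V_a(x,k_a)=1$ whenever $b_a(x)<0$;
\item[(C2)] $\E\,g_a(x,\pi(x,\xi_k,k),k)\le V_a(x,k)$ for all $x\in\X(k)$ and $s_a\le k<k_a$;
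\item[(C3)] $V_a(x,s_a)\le p_a$ for all $x\in\X(s_a)$.
\end{enumerate}
A \emph{scope} for it is a set $\sigma_a$ of pairs $(i,k)$ with $s_a\le k<k_a$ such that, for all $x$ and all such $k$, the value $g_a(x,\pi(x,\xi_k,k),k)$ depends on $\xi_k$ only through the seeds with $(i,k)\in\sigma_a$.
\end{definition}

Two constraints are adjacent in the \emph{dependency graph} $G$ if their scopes intersect. Every degree is finite. The set $K_{i,k}:=\{a:(i,k)\in\sigma_a\}$ of constraints that use a given seed is a clique.

\begin{assumption}\label{asm:cert}
Every constraint $a$ has a risk certificate of level $p_a$ with scope $\sigma_a$. The levels and scopes are known in advance. The certificate itself becomes available at time $s_a$.
\end{assumption}

\begin{assumption}\label{asm:small}
There are $y_a\in[0,1)$ such that $Z_S(p)\ge(1-y_a)Z_{S\setminus\{a\}}(p)$ for all finite $S\subset\A$ and all $a\in S$.
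\end{assumption}

By Lemma~\ref{lem:facts}.3, Assumption~\ref{asm:small} holds in particular if
\begin{equation}\label{eq:threshold}
\text{all degrees in $G$ are at most $\Delta$, where $\Delta\ge3$, and}\quad p_a\le p_*(\Delta)\ \text{ for all }a.
\end{equation}

\begin{remark}
A risk certificate is a stochastic barrier function \cite{Prajna2007} for one constraint and at most $N$ steps. One choice is the probability that $\pi$ violates constraint $a$ under the worst causal disturbance. It depends on the model only up to time $k_a$. If the agents have decoupled dynamics and policies, its scope consists of the last $N$ seeds of the agents that appear in $b_a$. Since (C2) is imposed only on $\X(k)$, one may also set $V_a=0$ at unsafe states before the deadline, possibly at the price of a larger scope. Only first violations then count, and $\pi$ need not recover from them. An exact one-step barrier function with a safe feedback is the special case $N=1$, $p_a=0$.
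\end{remark}

To combine the certificates, we need a version of $\Psi_S$ for the infinite graph. Let $S_j:=\{a:k_a\le j\}$. For any $w\ge0$ that differs from $p$ in finitely many entries, define
\begin{equation}\label{eq:Q}
Q(w):=\lim_{j\to\infty}\frac{\Psi_{S_j}(w)}{Z_{S_j}(p)}.
\end{equation}

\begin{proposition}\label{prop:Q}
Under Assumption~\ref{asm:small}, the limit \eqref{eq:Q} exists and has these properties.
\begin{enumerate}
\item $Q(p)=1$, $Q$ is nonincreasing, and $Q(w)>0$ implies $w_a<1$ for all $a$.
\item If $w=p$ outside a finite set $A$, then $0\le Q(w)\le\prod_{a\in A}(1-y_a)^{-1}$.
\item For every clique $K$,
\begin{equation}\label{eq:clique}
Q(w)=\Big[Q(w^{-K})-\sum_{a\in K}w_aQ(w^{-\Gamma(a)})\Big]_+.
\end{equation}
Hence $Q$ is convex in the entries $(w_a)_{a\in K}$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Assumption~\ref{asm:small} and induction, $p$ is admissible on every finite set. Let $w=p$ outside $A$, and for $S_j\supset A$ put $H_j(w):=\Psi_{S_j}(w)/Z_{S_j\setminus A}(p)$. If $w$ is admissible on $S_{j+1}$, then Lemma~\ref{lem:facts}.1, with $w'$ equal to $w$ on $S_j$ and zero elsewhere, gives $H_{j+1}(w)\le H_j(w)$. Otherwise $H_{j+1}(w)=0$. The same lemma gives $H_j(w)\le1$, so $H_j(w)$ decreases to a limit in $[0,1]$. Deleting the vertices of $A$ one at a time shows that $H_j(p)\ge\prod_{a\in A}(1-y_a)>0$.

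The ratio in \eqref{eq:Q} equals $H_j(w)/H_j(p)$. This proves existence and property~2. Property~1 and \eqref{eq:clique} follow from the corresponding properties of $\Psi_{S_j}$ by taking limits. Since $K\subset\Gamma(a)$ for $a\in K$, the values of $Q$ on the right of \eqref{eq:clique} do not depend on $(w_a)_{a\in K}$. Thus $Q$ is the positive part of an affine function of these entries.
\end{proof}

The proposed barrier function is
\begin{equation}\label{eq:h}
h(x,k):=Q(w(x,k)),\qquad
w_a(x,k):=\begin{cases}0,&k_a<k,\\ V_a(x,k),&s_a\le k\le k_a,\\ p_a,&s_a>k,\end{cases}
\end{equation}
with the set $\C(k):=\{x\in\X(k):h(x,k)>0\}$. Announced constraints enter through their current risks. All later constraints enter only through their levels and scopes.

\subsection{Predictive Control}

For a candidate input $u$ at time $k$, define
\begin{equation*}
w^+_a(x,u,k):=\begin{cases}0,&k_a\le k,\\ g_a(x,u,k),&s_a\le k<k_a,\\ p_a,&s_a>k,\end{cases}
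\qquad
\K(x,k):=\{u\in\U:Q(w^+(x,u,k))>0\}.
\end{equation*}
The safety filter is
\begin{equation}\label{eq:filter}
u_k=\begin{cases}u_{nom}(x_k,k),&\text{if }u_{nom}(x_k,k)\in\K(x_k,k),\\ \text{any element of }\K(x_k,k),&\text{otherwise.}\end{cases}
\end{equation}
In the second case one can take, among the finitely many backup inputs $\pi(x_k,\xi,k)$ in $\K(x_k,k)$, the one closest to the nominal input.

\subsection{Analysis}

The main result states that \eqref{eq:h} and \eqref{eq:filter} solve Problem~\ref{prob}.

\begin{thm}\label{thm:main}
Consider \eqref{eq:system} under Assumptions~\ref{asm:cert} and~\ref{asm:small}.
\begin{enumerate}
\item $h(x,0)\ge1$ for all $x\in\X(0)$.
\item If $u\in\K(x,k)$, then for all $d\in\D$ the state $x^+=f(x,u,k)+d$ lies in $\C(k+1)$, and $h(x^+,k+1)\ge Q(w^+(x,u,k))$.
\item For all $x\in\X(k)$,
\begin{equation}\label{eq:submart}
\E\,Q\big(w^+(x,\pi(x,\xi_k,k),k)\big)\ge h(x,k).
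\end{equation}
\end{enumerate}
Consequently, for every $x_0\in\X(0)$, every nominal control and every disturbance, the filter \eqref{eq:filter} is always feasible and $x_k\in\C(k)\subset\X(k)$ for all $k$.
\end{thm}

\begin{proof}
For $x\in\X(0)$, (C3) gives $w(x,0)\le p$. Hence $h(x,0)\ge Q(p)=1$.

Let $u\in\K(x,k)$. Every constraint with deadline $k+1$ is active at time $k$, so Proposition~\ref{prop:Q}.1 gives $V_a(x^+,k+1)\le g_a(x,u,k)<1$ for it. By (C1), $x^+\in\X(k+1)$. Now (C3) applies to the constraints announced at time $k+1$ and gives $V_a(x^+,k+1)\le p_a$. Together with the definition of $g_a$, this yields $w(x^+,k+1)\le w^+(x,u,k)$. Statement~2 follows because $Q$ is nonincreasing.

For statement~3, we reveal the seeds of time $k$ one at a time. Let
\begin{equation*}
w^{(i)}:=\E\big[w^+(x,\pi(x,\xi_k,k),k)\,\big|\,\xi_{1,k},\dots,\xi_{i,k}\big],\qquad i=0,\dots,M.
\end{equation*}
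By (C2), $w^{(0)}\le w(x,k)$, so $Q(w^{(0)})\ge h(x,k)$. Condition on the first $i-1$ seeds. The vector $w^{(i)}$ then has mean $w^{(i-1)}$. By the independence of the seeds and the definition of a scope, it agrees with $w^{(i-1)}$ outside the clique $K_{i,k}$. Proposition~\ref{prop:Q}.3 and Jensen's inequality give $\E\,Q(w^{(i)})\ge\E\,Q(w^{(i-1)})$. Chaining these $M$ inequalities proves \eqref{eq:submart}.

If $x_k\in\C(k)$, then \eqref{eq:submart} shows that some backup input lies in $\K(x_k,k)$. By statement~2, any input in $\K(x_k,k)$ gives $x_{k+1}\in\C(k+1)$. Induction from statement~1 completes the proof.
\end{proof}

\begin{remark}
The proof is pathwise. It therefore applies even if an adversary chooses each constraint at time $s_a$, subject to Assumption~\ref{asm:cert}.
\end{remark}

\begin{remark}
Suppose that $f$ is continuous in $(x,u)$, $\U$ is compact, each $\X(k)$ is closed, and $\D$ is the ball of radius $L_d$. By taking limits of safe inputs, the closures of the sets $\C(k)$ are also robustly controlled invariant. Their signed distance functions, positive inside and truncated above at $L_d$, are then 1-step robust discrete-time barrier functions in the sense of \cite{Source}.
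\end{remark}

If no sparsity is available, all constraints with the same deadline can be merged into one. The barrier function then has a closed form. In this case we index the certificates by their deadlines and put $V_0\equiv0$.

\begin{thm}\label{thm:closed}
Let $N\ge2$. Suppose there is one constraint per time step, and that each has a risk certificate of level $p\le p_*(N)$. With $\gamma:=N/(N-1)$, define
\begin{equation}\label{eq:closed}
h^\circ(x,k):=1-\sum_{l=0}^{N-1}\gamma^lV_{k+l}(x,k).
\end{equation}
Then $h^\circ(\cdot,0)>0$ on $\X(0)$, and $h^\circ(x,k)>0$ implies $x\in\X(k)$ for $k\ge1$. For all $x\in\X(k)$,
\begin{equation}\label{eq:closedineq}
\E\inf_{d\in\D}h^\circ\big(f(x,\pi(x,\xi_k,k),k)+d,\,k+1\big)\ge\Big(1-\frac1N\Big)h^\circ(x,k)+\frac1N\Big(1-\frac{p}{p_*(N)}\Big).
\end{equation}
Thus, from any $x_0\in\X(0)$, backup inputs can be chosen to keep $h^\circ$ positive for all time and all disturbances.
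\end{thm}

\begin{proof}
Note that $\gamma^{N-1}p_*(N)=1/N$. On $\X(0)$, (C3) gives $h^\circ\ge1-(N-1)\gamma^{N-1}p\ge1/N$. If $h^\circ(x,k)>0$, then $V_k(x,k)<1$, so $x\in\X(k)$ by (C1). By (C2), and by (C3) for the deadline $k+N$, the left side of \eqref{eq:closedineq} is at least
\begin{equation}\label{eq:shift}
1-\sum_{l=1}^{N}\gamma^{l-1}V_{k+l}(x,k)\ge1-\frac{1-h^\circ(x,k)}{\gamma}-\gamma^{N-1}p.
\end{equation}
The last expression equals the right side of \eqref{eq:closedineq}.
\end{proof}

The weights in \eqref{eq:closed} grow along the horizon. Each risk therefore loses weight as its deadline approaches, and this makes room for the newly announced constraint.

Next we show that the hypotheses cannot be relaxed. The first two constructions adapt extremal examples from \cite{Shearer1985,LSS1997}.

\begin{proposition}\label{prop:sharp}
The following hold for linear systems with finite input sets and no disturbance.
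\begin{enumerate}
\item For $\Delta\ge3$ and $p\in(p_*(\Delta),1)$, there is an instance with certificates of level $p$ and degrees at most $\Delta$ in which no input sequence is safe.
\item For $N\ge2$ and $p\in(p_*(N),1)$, there is an instance with one constraint per step and certificates of level $p$ in which no input sequence is safe.
\item If constraints may be announced one step later than $s_a$, then no positive level is sufficient for safety.
\end{enumerate}
\end{proposition}

\begin{proof}
In each case $\pi$ applies the seeds as inputs, and $V_a$ is the conditional probability of violation.

1) Let $\alpha_0=p$ and $\alpha_{j+1}=p(1-\alpha_j)^{-(\Delta-1)}$. While $\alpha_j<1$ we have $\alpha_{j+1}\ge\alpha_j\,p/p_*(\Delta)$, so there is a first index $H$ with $\alpha_H\ge1$. Take the complete rooted tree of height $H$ in which every internal vertex has $\Delta-1$ children. Each non-root vertex $v$ has a state with $x_v^+=u_v\in\{0,1\}$. Its seed equals $1$ with probability $\alpha_j$, where $j$ is the height of $v$.

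There is one constraint per vertex, with deadline $1$. At a non-root vertex $v$, it forbids that $x_v=1$ while all children of $v$ are $0$. At the root, it forbids that all children are $0$. Each risk is at most $p$, and the dependency graph is the tree. The non-root constraints force all states to be $0$, from the leaves upward, and this violates the root constraint.

2) Let the state store the last $N$ inputs $u_k\in\{0,1\}$, with $\X(0)=\{0\}$. Put $\alpha_k=0$ for $k<0$, and $\alpha_k=p/\prod_{j=1}^{N-1}(1-\alpha_{k-j})$ for $k\ge0$. This sequence is nondecreasing. If it stayed below $1$, its limit would satisfy $\alpha(1-\alpha)^{N-1}=p$, which is impossible. Let $H$ be the first index with $\alpha_H\ge1$.

For $k<H$, the seed equals $1$ with probability $\alpha_k$, and the constraint with deadline $k+1$ forbids $(u_k,\dots,u_{k-N+1})=(1,0,\dots,0)$. The constraint with deadline $H+1$ forbids $u_{H-1}=\dots=u_{H-N+1}=0$. Later constraints are vacuous. Each risk is at most $p$. The first nonzero input before time $H$ causes a violation. If there is none, the constraint with deadline $H+1$ is violated.

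3) Use the same register, with inputs uniform on $J$ values. The constraint with deadline $k+N$ excludes one value of $u_k$, so its level is $1/J$. If it is announced at time $k+1$, it can exclude the value that was applied.
\end{proof}

\begin{remark}
Condition (C3) cannot be replaced by an average over states. An uncontrolled cycle through $J$ states, one of which is forbidden, has average risk $1/J$ at every horizon, yet every trajectory is unsafe.
\end{remark}

\section{Extensions and Implementation}\label{sec:ext}

This section addresses how often the filter acts, how much of the network each decision depends on, and how the certificates can be obtained.

\subsection{Event-triggered control}

Suppose that the nominal controller is the randomized policy $\pi$ itself, as with a stochastic learned policy. The filter can then work by occasionally rejecting a seed, and no optimization problem is solved.

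Fix $\theta\in(0,1)$ and put $q_a:=\theta^{-|\sigma_a|}p_a$. In this subsection, $Q$ is defined by \eqref{eq:Q} with $q$ in place of $p$. During time step $k$, the filter uses the weights
\begin{equation}\label{eq:eventweights}
w_a=\begin{cases}0,&k_a\le k,\\ \theta^{-m_a}\,\E\big[g_a(x_k,\pi(x_k,\xi_k,k),k)\,\big|\,\text{seeds fixed so far}\big],&s_a\le k<k_a,\\ q_a,&s_a>k.\end{cases}
\end{equation}
Here $m_a$ is the number of seeds in $\sigma_a$ that are not yet fixed, and the expectation uses the original laws of the seeds.

\begin{algorithm}[!ht]
\caption{Event-Triggered Seed Filter}\label{alg}
\begin{algorithmic}[1]
\State Given: $x_k$, $k$.
\For{$i=1,\dots,M$}
\State Form $w$ from \eqref{eq:eventweights} and set $c=Q(w^{-K_{i,k}})$.
\Repeat
\State Draw $\xi$ from the law of $\xi_{i,k}$.
\State Let $w(\xi)$ be \eqref{eq:eventweights} with $\xi_{i,k}=\xi$ also fixed.
\State Accept $\xi$ with probability $Q(w(\xi))/c$.
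\Until{$\xi$ is accepted}
\State Fix $\xi_{i,k}=\xi$.
\EndFor
\State \Return $u_k=\pi(x_k,\xi_k,k)$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:event}
Suppose Assumption~\ref{asm:cert} holds, $q$ satisfies Assumption~\ref{asm:small} with constants $y_a$, and $x_0\in\X(0)$. Then every loop in Algorithm~\ref{alg} ends with probability one, and $x_k\in\X(k)$ for all $k$. For any disturbance, the expected number of rejections before time $T$ is at most
\begin{equation}\label{eq:rejections}
\frac{\theta}{1-\theta}\sum_{a:\,s_a<T}\ln\frac1{1-y_a}.
\end{equation}
In particular, suppose that \eqref{eq:threshold} holds with $2p_a$ in place of $p_a$, and that all $|\sigma_a|\le m$ for some $m\ge1$. Then $\theta=2^{-1/m}$ gives at most $14m\sum_{a:\,s_a<T}p_a$ expected rejections.
\end{thm}

\begin{proof}
Initially $w\le q$, so $Q(w)\ge1$. Consider one seed, and suppose that $Q(w)>0$. Write $K=K_{i,k}$, and set
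\begin{equation*}
r:=\frac1c\sum_{a\in K}w_aQ(w^{-\Gamma(a)}),\qquad z(\xi):=\frac{Q(w(\xi))}{c}\in[0,1].
\end{equation*}
By \eqref{eq:clique}, $Q(w)=c(1-r)$ with $0\le r<1$. The vector $w(\xi)$ equals $w$ outside $K$, and has mean $\theta w$ on $K$. By \eqref{eq:clique} again, the acceptance probability satisfies $\E z\ge1-\theta r>0$. The loop therefore ends, with $Q>0$, after at most $\theta r/(1-\theta r)$ rejections in expectation.

The accepted seed has density $z/\E z$ with respect to its original law. Since $z\ln z$ is convex, $\E[z\ln z]/\E z\ge\ln\E z$. The expected increase of $\ln Q$ is thus at least
\begin{equation*}
\ln\frac{1-\theta r}{1-r}\ge1-\frac{1-r}{1-\theta r}=\frac{(1-\theta)r}{1-\theta r}.
\end{equation*}
So the expected number of rejections for this seed is at most $\theta/(1-\theta)$ times the expected increase of $\ln Q$.

After the last seed of time $k$, $Q(w)>0$ gives $x_{k+1}\in\X(k+1)$, as in the proof of Theorem~\ref{thm:main}. By (C2) and (C3), passing to time $k+1$ can only lower the weights, so it cannot lower $Q$. Safety follows by induction. Before time $T$, $\ln Q$ starts at a nonnegative value and, by Proposition~\ref{prop:Q}.2, never exceeds the sum in \eqref{eq:rejections}. Summing over the seeds proves \eqref{eq:rejections}.

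In the special case, $q_a\le2p_a$, and Lemma~\ref{lem:facts}.3 gives $y_a\le\min\{1/2,\,27p_a/4\}$. The claim follows from $\ln\frac1{1-y}\le2y\ln2$ on $[0,1/2]$ and $\theta/(1-\theta)\le m/\ln2$.
\end{proof}

\subsection{Local Safety Filter}

The function $Q$ depends on the whole graph. With some slack in \eqref{eq:threshold}, a bounded neighborhood suffices for each decision. The reason is that admissibility is nearly a local property. The next lemma is in the spirit of the correlation decay in \cite{HSV2018}, and is proved in Appendix~\ref{app:local}.

\begin{lem}\label{lem:local}
Let $\ell\ge1$ be an integer, and suppose $w_a\ge w_0>0$ for all $a$. If $w$ is admissible on every graph ball of radius $\ell$, then $w_0^{1/\ell}w$ is admissible on every finite set.
\end{lem}

\begin{thm}\label{thm:local}
Suppose Assumption~\ref{asm:cert} holds, all degrees are at most $\Delta$ with $\Delta\ge3$, and all $p_a\le e^{-3\varepsilon}p_*$, where $p_*=p_*(\Delta)$ and $\varepsilon\in(0,1]$. For an integer $\chi\ge1$, put
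\begin{equation*}
w_0:=(e^{-2\varepsilon}-e^{-3\varepsilon})p_*,\qquad\Lambda:=\ln(1/w_0),\qquad\ell:=\lceil2\chi N\Lambda^2/\varepsilon^2\rceil.
\end{equation*}
Let $\{1,\dots,M\}$ be partitioned into blocks, each with one of $\chi$ colors. Suppose that constraints using seeds of two different blocks of the same color are at distance greater than $2\ell$ in $G$.

Then there is a filter that keeps $x_k\in\X(k)$ for all $k$, all $x_0\in\X(0)$ and all disturbances, and that works in $\chi$ phases per time step. Each block chooses its seeds using only the constraints within distance $2\ell$ of those that use these seeds. For constraints not yet announced, it needs only their scopes.
\end{thm}

\begin{proof}
At time $k$, delete the constraints with $k_a\le k$. Give every unannounced constraint the weight $e^{-\varepsilon}p_*$. Give an active constraint the weight
\begin{equation*}
w_a=e^{\varepsilon-j\varepsilon/(\chi N)}\Big(w_0+\E\big[g_a(x_k,\pi(x_k,\xi_k,k),k)\,\big|\,\text{seeds fixed so far}\big]\Big),
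\end{equation*}
where $j\le\chi N$ counts the phases completed since its announcement. All weights are at least $w_0$. We show that $w$ remains admissible on every finite set. At announcement, the weight of $a$ is at most $e^\varepsilon(w_0+p_a)\le e^{-\varepsilon}p_*$. So the claim holds initially by Lemma~\ref{lem:facts}.3.

Each phase treats one color. For a block $B$ of that color, let $K_B=\bigcup_{i\in B}K_{i,k}$, and let $S_B$ be the set of remaining constraints within distance $2\ell$ of $K_B$. We have $\Psi_{S_B}(w)>0$. By Lemma~\ref{lem:facts}.2 and Jensen's inequality, the block can fix its seeds one at a time so that $\Psi_{S_B}$ stays positive, with the counters $j$ held fixed.

Let $w'$ be the weights after all blocks of this color have done so. A ball of radius $\ell$ either misses every $K_B$, or lies in some $S_B$. No other block of the color changes a weight in $S_B$. Hence $w'$ is admissible on every such ball, and in particular $w'_a<1$ for all $a$.

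Put $t:=\Lambda/(\varepsilon\ell)\in(0,1)$. By Lemma~\ref{lem:local}, $e^{-t\varepsilon}w'$ is admissible on every finite set. So is the constant vector $p_*$. By Lemma~\ref{lem:facts}.4, the same holds for
\begin{equation*}
w''_a:=(e^{-t\varepsilon}w'_a)^{1-t}p_*^{\,t}.
\end{equation*}
For an unannounced constraint, $w''_a=e^{-\varepsilon(1-t^2)}p_*\ge e^{-\varepsilon}p_*$. For an active constraint, we use $w'_a<1$, $p_*\ge e^{-\Lambda}$ and $\varepsilon\le\Lambda$ to get
\begin{equation*}
w''_a\ge e^{-t\varepsilon-t\Lambda}w'_a\ge e^{-2t\Lambda}w'_a\ge e^{-\varepsilon/(\chi N)}w'_a.
\end{equation*}
After the counters are increased, the weights are therefore at most $w''$, and so they are admissible.

After the last phase, admissibility gives $g_a(x_k,u_k,k)<1$ for all active $a$. Thus $x_{k+1}\in\X(k+1)$. By (C2) and (C3), passing to time $k+1$ can only lower the weights, which completes the induction.
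\end{proof}

\begin{remark}
With one block and $\chi=1$, Theorem~\ref{thm:local} gives a finite computation on any graph. Suppose instead that the agents occupy distinct points of $\mathbb{Z}^\nu$, and that each scope involves a set of agents of diameter at most an integer $r\ge1$ in the maximum norm. Cubes of side $(2\ell+1)r$, colored by parity, then satisfy the hypothesis with $\chi=2^\nu$. For seed sets and scopes of bounded size, the number of certificate evaluations and arithmetic operations per agent and per step is independent of $M$ and $k$. It can be exponential in the size of $S_B$, however, so this is a statement about scaling and not a practical running time.
\end{remark}

\subsection{Certificates from Rollouts}\label{sec:sampling}

For Lipschitz models, a certificate is the probability that an undisturbed rollout violates the tightened constraint used in \cite{Source}.

\begin{proposition}\label{prop:rollout}
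Suppose that, in some norm, all maps $x\mapsto f(x,\pi(x,\xi,k),k)$ are $L_f$-Lipschitz, all $b_a$ are $L_b$-Lipschitz, and $\|d\|\le L_d$ on $\D$. Let $\mu_l:=L_bL_d\sum_{j=0}^{l-1}L_f^j$, and let $\hat x$ denote the undisturbed trajectory under $\pi$. Then
\begin{equation}\label{eq:rollout}
V_a(x,k):=\Prob\big(b_a(\hat x_{k_a})<\mu_{k_a-k}\,\big|\,\hat x_k=x\big)
\end{equation}
satisfies (C1) and (C2). If $\X(s_a)$ lies within distance $D_a$ of a point $\bar x_a$, then (C3) holds with
\begin{equation}\label{eq:level}
p_a=\Prob\big(b_a(\hat x_{k_a})<\mu_{k_a-s_a}+L_bL_f^{k_a-s_a}D_a\,\big|\,\hat x_{s_a}=\bar x_a\big).
\end{equation}
\end{proposition}

\begin{proof}
(C1) holds because $\mu_0=0$. Let $l=k_a-k\ge1$, and fix the seeds after time $k$. Adding $d$ to the state at time $k+1$ changes $b_a(\hat x_{k_a})$ by at most $L_bL_dL_f^{l-1}=\mu_l-\mu_{l-1}$. Hence
\begin{equation}\label{eq:gbound}
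g_a(x,u,k)\le\Prob\big(b_a(\hat x_{k_a})<\mu_l\,\big|\,\hat x_{k+1}=f(x,u,k)\big).
\end{equation}
Averaging over $u=\pi(x,\xi_k,k)$ gives (C2). For fixed seeds, moving the starting point from $x\in\X(s_a)$ to $\bar x_a$ changes $b_a(\hat x_{k_a})$ by at most $L_bL_f^{k_a-s_a}D_a$. This gives (C3).
\end{proof}

The level \eqref{eq:level} is useful when the closed loop contracts. It involves rollouts from a single point, so it can be checked without a grid on the state space.

\begin{cor}\label{cor:validate}
Suppose that only $J$ distinct experiments occur in \eqref{eq:level}, as for periodic data. Let $p_*$ be the threshold in \eqref{eq:threshold} or in Theorem~\ref{thm:closed}, and let $\beta\in(0,1)$. Run each experiment $\lceil12\ln(J/\beta)/p_*\rceil$ times, and pass if every observed frequency is at most $p_*/2$. If some $p_a>p_*$, the test passes with probability at most $\beta$. If all $p_a\le p_*/4$, it passes with probability at least $1-\beta$.
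\end{cor}

\begin{proof}
With $n_s$ runs, the multiplicative Chernoff bounds give the error probabilities $e^{-n_sp_*/8}$ and $Je^{-n_sp_*/12}$, respectively.
\end{proof}

The filter of Theorem~\ref{thm:closed} can also be run by simulation alone.

\begin{cor}\label{cor:mc}
In Theorem~\ref{thm:closed}, suppose the certificates are given by \eqref{eq:rollout} and $p\le p_*(N)/2$. For every $\beta\in(0,1)$, there is a filter that is safe for all time with probability at least $1-\beta$ over its own samples. It tests the nominal input first and then random backup inputs, until one passes. Its $j$th test overall uses $\lceil32e^2N^4\ln(2j(j+1)/\beta)\rceil$ rollouts of length $N$. As long as its estimates are accurate, backup inputs of total probability at least $1/(4N)$ pass.
\end{cor}

\begin{proof}
Let $\Phi(u)$ be the mean of $\sum_{l=1}^N\gamma^{l-1}\mathbf 1[b_{k+l}(\hat x_{k+l})<\mu_l]$, given $\hat x_{k+1}=f(x_k,u,k)$. This sum lies in $[0,eN]$. By Hoeffding's inequality, the $j$th estimate of $\Phi$ has error less than $1/(8N)$ except with probability $\beta/(j(j+1))$. So all estimates are accurate with probability at least $1-\beta$.

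Accept $u$ if its estimate is at most $1-1/(8N)$. Then $\Phi(u)<1$, and \eqref{eq:gbound} gives $h^\circ(x_{k+1},k+1)>0$. If $h^\circ(x_k,k)>0$, then \eqref{eq:shift} gives $\E\,\Phi(\pi(x_k,\xi_k,k))\le1-1/(2N)$. By Markov's inequality, $\Phi\le1-1/(4N)$ with probability at least $1/(4N)$, and every such input passes.
\end{proof}

\section{Examples}\label{sec:examples}

In both examples the hypotheses are verified analytically.

\subsection{Vehicle Fleet Example}

Consider $M$ vehicles with positions $x_i\in\R^3$, home positions $c_i$, and dynamics
\begin{equation*}
x_{i,k+1}=\tfrac12(x_{i,k}+c_i+u_{i,k})+d_{i,k},\qquad u_{i,k}\in\{-1,1\}^3,\qquad\|d_{i,k}\|_\infty\le L_d.
\end{equation*}
From time $4$ on, each vehicle must keep a distance $r$, in the maximum norm, from at most $100$ other objects. These are taken from a fixed list of other vehicles and point obstacles, and the lists are symmetric between vehicles. The obstacles may jump arbitrarily, and their positions are announced $N=4$ steps ahead. Assume $r+4L_d\le1/16$.

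Let $\pi$ choose the inputs uniformly at random. Proposition~\ref{prop:rollout} applies with $L_f=1/2$ and $L_b=2$, so $\mu_4\le4L_d$. From any starting point, the undisturbed position after four steps is uniform on a grid of $16^3$ points with spacing $1/8$. An open cube of half-width $1/16$ contains at most one grid point. Conditioning on the position of the other object shows that \eqref{eq:rollout} has level $1/4096$.

A constraint shares seeds only with constraints that involve one of its vehicles and whose deadline is within three steps of its own. Hence $\Delta=7\cdot199-1=1392$ bounds the degrees. Since $1392e<4096$, condition \eqref{eq:threshold} holds. By Theorem~\ref{thm:main}, all separations can be maintained forever, for any number of vehicles and any obstacle motion.

\subsection{Building Example}

Consider $M$ zones with on/off heaters, whose normalized temperatures satisfy
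\begin{equation*}
x_{i,k+1}=\rho x_{i,k}+(1-\rho)u_{i,k}+\omega_{i,k}+d_{i,k},\qquad u_{i,k}\in\{0,1\},\qquad|d_{i,k}|\le L_d.
\end{equation*}
Here $\rho\in(0,1)$ and $\omega$ is a weather forecast. A planner, which may be learned, announces fractional duty cycles $\bar u_{i,k}\in[0,1]$ and the forecast $N$ steps ahead. Let $\bar x$ be the resulting undisturbed trajectory, with $\bar x_0=x_0$.

Comfort requires $|x_{i,k}-\bar x_{i,k}|\le D$. Each electrical feeder $F$ serves at most $n_F$ zones and requires $\sum_{i\in F}(u_{i,k}-\bar u_{i,k})\le H$. This becomes a state constraint once the last input is stored in the state. Each zone belongs to at most $c\ge1$ feeders.

Let $\pi$ switch heater $i$ on with probability $\bar u_{i,k}$. A comfort constraint has at most $2N+cN$ neighbors, and a feeder constraint has at most $n_F(N+c)$. We may thus take $\Delta=3cn_FN$. We use \eqref{eq:rollout} for comfort and the exact violation probability for feeders. Since $\sum_j(1-\rho)^2\rho^{2j}\le1-\rho$, Hoeffding's inequality shows that all levels are at most $1/(e\Delta)$ if
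\begin{equation*}
(1-\rho^N)D\ge\frac{L_d}{1-\rho}+\sqrt{\frac{(1-\rho)\ln(2e\Delta)}2},\qquad H\ge\sqrt{\frac{n_F\ln(e\Delta)}2}.
\end{equation*}
Theorem~\ref{thm:main} then gives a causal on/off dispatch that never violates a comfort or feeder constraint. The margins depend on neither the number of zones nor the running time. A union bound for the unfiltered policy over $T$ steps would need margins of order $\sqrt{\ln(MT)}$, and would still give only a probabilistic guarantee.

\section{Conclusion}

In this paper, we showed that finite-horizon risk certificates for individual constraints combine into an exact, robust, time-varying barrier function when their levels satisfy the threshold of the local lemma. The threshold and the preview are optimal in general. This gives a design method of the kind sought in \cite{Source} for every system that has such a randomized backup policy.

Two limitations remain. The risk bound must hold from every safe state, and we reduced it to simulation only for Lipschitz models. Also, we do not know how to run the network filter near the sharp threshold in time polynomial in $M$, $N$ and $\Delta$ together. This question is left for future work.

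\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:facts}}\label{app:facts}

Fix an ordering of the vertices. For $a\in T\subset S$, list the neighbors of $a$ in $T$ in this order as $a_1,\dots,a_m$, and let $T_j:=T\setminus\{a,a_1,\dots,a_{j-1}\}$. For a function $R$ on the pairs $(a,T)$ with values in $[0,1)$, define
\begin{equation*}
(F_wR)(a,T):=w_a\prod_{j=1}^m\frac1{1-R(a_j,T_j)}.
\end{equation*}
Call $R$ a \emph{supersolution} if $F_wR\le R$.

Suppose $Z$ is positive on all proper subsets of $T$, and put $R^*_w(a,T):=1-Z_T/Z_{T\setminus\{a\}}$. The identity $Z_T=Z_{T\setminus\{a\}}-w_aZ_{T\setminus\Gamma(a)}$ and a telescoping product give $R^*_w(a,T)=(F_wR^*_w)(a,T)$. By induction on $|T|$, any supersolution $R$ therefore forces $0\le R^*_w\le R<1$ and $Z_T>0$. Conversely, if $w$ is admissible, then $R^*_w$ is a supersolution. So $w$ is admissible on $S$ if and only if it has a supersolution.

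1) The function $R^*_w$ is a supersolution for $w'$. Thus $w'$ is admissible and $R^*_{w'}\le R^*_w$. The ratio $Z_S/Z_{S\setminus A}$ is a product of factors $1-R^*$, which gives the inequalities. Taking $A=S$ shows also that $\Psi_S$ is nonincreasing.

2) If $w$ is not admissible on $S\setminus K$, both sides are zero. Suppose it is. An independent set contains at most one vertex of $K$, so for $T\subset S$,
\begin{equation*}
\frac{Z_T}{Z_{T\setminus K}}=1-\sum_{a\in K\cap T}w_a\frac{Z_{T\setminus\Gamma(a)}}{Z_{T\setminus K}}\ge1-\sum_{a\in K}w_a\frac{Z_{S\setminus\Gamma(a)}}{Z_{S\setminus K}}=\frac{Z_S}{Z_{S\setminus K}}.
\end{equation*}
The inequality is part~1, applied on $S\setminus K$. Hence $w$ is admissible on $S$ exactly when $Z_S>0$. This says that $\Psi_S=[Z_S]_+$, which is the stated identity.

3) In case (a), $R(a,T)=y_a$ is a supersolution. In case (b), let $R(a,T)=1/\Delta$ if $a$ has fewer than $\Delta$ neighbors in $T$, and $R(a,T)=1/(\Delta-1)$ otherwise. Each $a_j$ has fewer than $\Delta$ neighbors in $T_j$, because $a\notin T_j$. Thus $(F_wR)(a,T)=w_a(1-1/\Delta)^{-m}\le R(a,T)$. It follows that
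\begin{equation*}
R^*_w(a,T)\le w_a(1-1/\Delta)^{-\Delta}\le\min\{1/2,\,27w_a/8\}.
\end{equation*}

4) The function $v\mapsto-\ln(1-e^v)$ is convex for $v<0$. Hence $\ln F_wR$ is jointly convex in $(\ln w,\ln R)$. A weighted geometric mean of supersolutions is therefore a supersolution for the same mean of the weights. \qed

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Fix a finite set $S$. Let $R_0(a,T):=w_a$ and $R_{j+1}:=F_wR_j$. We claim that, for $j\le\ell$,
\begin{equation}\label{eq:trunc}
R_j(a,T)\le R^*_w(a,T\cap B)<1
\end{equation}
whenever $B$ is a finite set that contains the ball of radius $j$ around $a$ and on which $w$ is admissible. Such a set exists by hypothesis, so the claim also shows that the iteration is well defined.

For $j=0$, \eqref{eq:trunc} holds because $R^*_w(a,\cdot)\ge w_a$. For $j\ge1$, the set $B$ contains every neighbor $a_i$ of $a$ and the ball of radius $j-1$ around it. The recursion for $(a,T\cap B)$ then runs over the pairs $(a_i,T_i\cap B)$, and the induction hypothesis applies to each of them. This proves \eqref{eq:trunc}. In particular, $w_0\le R_j<1$ for all $j\le\ell$.

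Let $\bar R:=(R_0R_1\cdots R_{\ell-1})^{1/\ell}$, taken pointwise. By the convexity used in part~4 above,
\begin{equation*}
F_w\bar R\le(R_1R_2\cdots R_\ell)^{1/\ell}=\bar R\,(R_\ell/R_0)^{1/\ell}\le w_0^{-1/\ell}\bar R.
\end{equation*}
So $\bar R$ is a supersolution for the weights $w_0^{1/\ell}w$, which are therefore admissible on $S$. \qed

\begin{thebibliography}{99}

\bibitem{Ames2017} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.

\bibitem{Wabersich2023} K. P. Wabersich and M. N. Zeilinger, ``Predictive control barrier functions: Enhanced safety mechanisms for learning-based control,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.

\bibitem{Source} W. Shaw Cortez, J. Drgo\v{n}a, D. Vrabie, and M. Halappanavar, ``A robust, efficient predictive safety filter,'' arXiv:2311.08496, 2023.

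\bibitem{Sun2026} J. Sun and H. Xue, ``Contraction-tightened tube-free robust predictive safety filter,'' arXiv:2612.08450, 2026.

\bibitem{Wiltz2025} A. Wiltz and D. V. Dimarogonas, ``Predictive synthesis of control barrier functions and its application to time-varying constraints,'' arXiv:2504.15830, 2025.

\bibitem{Knoedler2024} L. Knoedler, O. So, J. Yin, M. Black, Z. Serlin, P. Tsiotras, J. Alonso-Mora, and C. Fan, ``Safety on the fly: Constructing robust safety filters via policy control barrier functions at runtime,'' arXiv:2410.11157, 2024.

\bibitem{Liu2023} Z. Liu and N. Ozay, ``Quantifying the value of preview information for safety control,'' arXiv:2303.10660, 2023.

\bibitem{Prajna2007} S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.

\bibitem{Cosner2023} R. K. Cosner, P. Culbertson, A. J. Taylor, and A. D. Ames, ``Robust safety under stochastic uncertainty with discrete-time control barrier functions,'' in \emph{Robotics: Science and Systems}, 2023.

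\bibitem{Mestres2025} P. Mestres, B. Werner, R. K. Cosner, and A. D. Ames, ``Probabilistic control barrier functions: Safety in probability for discrete-time stochastic systems,'' arXiv:2510.01501, 2025.

\bibitem{Akella2022} P. Akella and A. D. Ames, ``A barrier-based scenario approach to verify safety-critical systems,'' arXiv:2202.11177, 2022.

\bibitem{Liu2026} J. Liu, I. Tabbara, H. Sibai, and E. Mallada, ``Fundamental limits of sampling-based reachability: Geometry and flow distortion,'' arXiv:2610.40473, 2026.

\bibitem{EL1975} P. Erd\H{o}s and L. Lov\'asz, ``Problems and results on 3-chromatic hypergraphs and some related questions,'' in \emph{Infinite and Finite Sets}, North-Holland, 1975.

\bibitem{Shearer1985} J. B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol. 5, 1985.

\bibitem{SS2005} A. D. Scott and A. D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol. 118, 2005.

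\bibitem{MT2010} R. A. Moser and G. Tardos, ``A constructive proof of the general Lov\'asz local lemma,'' \emph{J. ACM}, vol. 57, 2010.

\bibitem{FG2017} M. Fischer and M. Ghaffari, ``Sublogarithmic distributed algorithms for Lov\'asz local lemma, and the complexity hierarchy,'' in \emph{Proc. DISC}, 2017.

\bibitem{Pegden2011} W. Pegden, ``Highly nonrepetitive sequences: Winning strategies from the local lemma,'' \emph{Random Structures \& Algorithms}, vol. 38, 2011.

\bibitem{HSV2018} N. J. A. Harvey, P. Srivastava, and J. Vondr\'ak, ``Computing the independence polynomial: From the tree threshold down to the roots,'' in \emph{Proc. SODA}, 2018.

\bibitem{ES1973} P. Erd\H{o}s and J. L. Selfridge, ``On a combinatorial game,'' \emph{J. Combin. Theory Ser. A}, vol. 14, 1973.

\bibitem{Miller2012} J. S. Miller, ``Two notes on subshifts,'' \emph{Proc. Amer. Math. Soc.}, vol. 140, 2012.

\bibitem{LSS1997} T. M. Liggett, R. H. Schonmann, and A. M. Stacey, ``Domination by product measures,'' \emph{Ann. Probab.}, vol. 25, 1997.

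\end{thebibliography}

\end{document}
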